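# Incomputable Habits of Teleporting Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orseau showed that his static slot-centered universal agent forms habits: in the copy/paste/delayed-delete environments, with equal rewards for staying and for teleporting, any computable behavior imposed for long enough is continued forever. We determine, in terms of instance complexity, how far the computability assumption can be weakened. The instance complexity $\mathrm{ic}(t:\pi)$ of a behavior $\pi$ is the length of the shortest total program that gives the action at time $t$ and is elsewhere either right or silent. Let $K$ be prefix complexity. In Orseau's setting, every $\pi$ with $K(t)-2\,\mathrm{ic}(t:\pi)\to\infty$ is a habit, for every universal prior and every discount factor. This includes incomputable behaviors. The coefficient is optimal: continuum many behaviors satisfy $\mathrm{ic}(t:\pi)\le\frac12K(t)+O(\log K(t))$, and no deterministic agent of any design can acquire them all. At this threshold we construct a computably enumerable behavior that computes the halting problem and is still a habit for every universal prior and discount factor. No computably enumerable behavior with a coefficient smaller than $\frac12$ computes the halting problem.

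**Keywords:** Universal AI, AIXI, teleportation, habituation, instance complexity

## 1 Introduction

An agent that identifies with a location, but cannot observe where it is, can never verify that teleporting preserves its identity. Neither can it verify that refusing does. It can only suppose that its past choices were safe. Which ways of life can such an agent be brought to adopt by a finite amount of training? Must they follow a rule that can be written down?

Orseau [11] formalized this situation in the multi-slot framework [10], with a variant $\mathrm{AIXI}^{\mathrm{sta}}$ of Hutter's agent AIXI [3]. His Proposition 8 says that, when staying and teleporting are equally rewarded, every computable behavior can be made a habit. The proof uses one environment that punishes all deviations from the behavior. Leike and Hutter's dogmatic prior [6] uses a similar environment, and it too is built for a computable policy. For an incomputable behavior no such environment exists.

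We show that infinitely many environments, each punishing only some deviations, can take its place. The relevant measure is the instance complexity of Orponen, Ko, Schöning and Watanabe [9]. With the rewards and the class of environments of Orseau's proposition, we prove the following.

- Habituation succeeds whenever $\frac12K(t)-\mathrm{ic}(t:\pi)\to\infty$, for all universal priors and discount factors (Proposition 1). By a theorem of Kummer [4], this covers incomputable behaviors.
- No deterministic agent has the same guarantee at $\frac12K(t)+2\log K(t)+O(1)$ (Proposition 2). On this scale $\mathrm{AIXI}^{\mathrm{sta}}$ is therefore as trainable as a deterministic agent can be, up to a logarithmic term.
- One fixed, Turing-complete, computably enumerable (c.e.) behavior is a habit for all universal priors and discount factors. Its instance complexity is at most $\frac12K(t)+O(\log K(t))$ (Proposition 3), and the coefficient $\frac12$ is the least possible for a Turing-complete c.e. set (Proposition 4).

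The last bound also adds to the theory of instance complexity. Kummer [4] showed that a Turing-complete c.e. set can have no hard instances, meaning that its instance complexity falls below Kolmogorov complexity by an amount that tends to infinity. Propositions 3 and 4 give the optimal coefficient for such sets.

Section 2 recalls the agent and the complexity measures. Section 3 sets up three training experiments and proves the results. Section 4 concludes.

## 2 Notation and background

Time steps are positive integers and actions are bits. For a sequence $\pi$ we write $\pi_{1:t}=\pi_1\dots\pi_t$ and $\pi_{\prec t}=\pi_{1:t-1}$. A set of positive integers is identified with its characteristic sequence. Logarithms are in base 2.

**Complexity [7].** Fix a universal prefix machine $U$. A *program* is a string $q$ on which $U$ halts, and $\ell(q)$ is its length. There are at most $2^n$ programs of length at most $n$. The output $U(q)$ can also be read as the index of a partial computable function $\varphi_q$. We write $K(t)$ for the least length of a program with output $t$, and $K(f)$ for the least length of a program with $\varphi_q=f$.

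A positive integer $n$ can be described with $2\log n+O(1)$ bits, and a string of $n$ bits with $n+2\log n+O(1)$ bits. Applying a fixed computable map increases complexity by at most a constant. We also use the *coding theorem*: if $f\ge0$ is lower semicomputable and $\sum_tf(t)<\infty$, then $f(t)=O(2^{-K(t)})$.

### 2.1 The static slot-centered agent

Fix a rational reward $R>0$. An environment $\nu$ of the class $\dot{\mathcal M}^{\mathrm{cvx}}$ of [11] is given by total computable functions $k,l,m$ from pairs (time, slot) to slots, with $l(t,i)\ne m(t,i)$. An agent in slot $i$ at time $t$ has two choices:

- Action 0 places it in slot $k(t,i)$, with reward $R$.
- Action 1 places one copy in slot $m(t,i)$, with reward $R$, and another in slot $l(t,i)$, with reward 0. The second copy is deleted at the next step.

In the true environment, $k(t,i)=l(t,i)=i$ and $m(t,i)=i+1$. As in [11], we follow the copy that is not deleted. It observes $R$ at every step, so its history is determined by its actions. A deterministic policy thus produces a single infinite action sequence, which we call a *behavior*.

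A program for $\nu$ is a program for the triple $(k,l,m)$. We call a prior $w$ *universal* if, for some constant $c$ and all $\nu$,

$$c^{-1}2^{-K(\nu)}\ \le\ w_\nu\ \le\ c\sum_{q\text{ a program for }\nu}2^{-\ell(q)}. \tag{1}$$

This covers both weightings used in [11]. By the coding theorem it covers them for every choice of reference machine.

The agent $\mathrm{AIXI}^{\mathrm{sta}}$ starts in slot 1 and values only the rewards that it receives without ever having left that slot. Say that action 0 is *safe* at time $t$ in $\nu$ if $k(t,1)=1$, and that action 1 is safe if $m(t,1)=1$. An environment *survives* an action string $x$ if each $x_t$ is safe at time $t$. These are the sta-consistent environments of [11]. Let $W(x)$ be their total weight.

For a discount factor $\gamma\in[0,1)$, the value of playing the infinite sequence $y$ after $x$ is, up to a positive factor that depends only on $x$,

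$$V(x,y)=R\sum_{j\ge0}\gamma^j\,W(xy_{1:j+1}). \tag{2}$$

The agent outputs the first action of a sequence $y$ that maximizes (2). Ties may be broken in any way.

**Definition 1.** *A behavior $\pi$ is a* habit *of an agent if, for all sufficiently large $t$, the agent chooses $\pi_t$ after the actions $\pi_{\prec t}$. It is a* universal habit *if it is a habit of $\mathrm{AIXI}^{\mathrm{sta}}$ for every universal prior, every $\gamma\in[0,1)$ and every way of breaking ties.*

An agent that is forced to follow one of its habits for long enough will thus follow it forever. The length of the training may depend on the prior and on $\gamma$. Proposition 8 of [11] states that computable behaviors are habits.

### 2.2 Instance complexity

A *rule* is a total computable function $p$ from time steps to $\{0,1,?\}$. It *covers* $t$ if $p(t)\ne{?}$. It is *sound* for $\pi$ if $p(t)=\pi_t$ whenever it covers $t$.

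**Definition 2 (prefix version of [9]).**

$$\mathrm{ic}(t:\pi):=\min\{K(p):\ p\text{ is a rule that is sound for }\pi\text{ and covers }t\}.$$

We always have $\mathrm{ic}(t:\pi)\le K(t)+O(1)$. For computable $\pi$ the instance complexity is bounded.

## 3 Experiments

In each experiment a trainer imposes a prefix of a behavior $\pi$ and then releases the agent. Two quantities govern the outcome:

$$L(t):=W(\pi_{\prec t})-W(\pi_{1:t}),\qquad D(t):=W(\pi_{\prec t})-W(\pi_{\prec t}\bar\pi_t),$$

where $\bar\pi_t=1-\pi_t$. They are the weights lost at time $t$ by following $\pi$ and by deviating from it.

### 3.1 Habituation below one half

A simple sound rule makes deviation costly. It also makes obedience cheap, because an environment and a rule together describe the time of their first conflict. Lattimore, Hutter and Gavane [5] use a related first-error argument for one fixed predictor. Here the rule changes with $t$, and we must account for its complexity.

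**Lemma 1.** *For every universal prior there is a constant $c$ such that, for all $\pi$ and $t$,*

$$D(t)\ge c^{-1}\,2^{-\mathrm{ic}(t:\pi)}\qquad\text{and}\qquad L(t)\le c\,2^{\mathrm{ic}(t:\pi)-K(t)}.$$

*Proof.* Let $p$ be a sound rule that covers $t$, with $K(p)=\mathrm{ic}(t:\pi)$.

Define an environment $\nu_p$ as follows. Put $k(s,i)=2$ if $p(s)=1$, and $k(s,i)=1$ otherwise. Put $m(s,i)=2$ if $p(s)=0$, and $m(s,i)=1$ otherwise. Put $l(s,i)=3$. An action is unsafe in $\nu_p$ exactly when it contradicts $p$. Hence $\nu_p$ survives $\pi_{\prec t}$ but not $\pi_{\prec t}\bar\pi_t$. Since $K(\nu_p)\le K(p)+O(1)$, the first bound follows from (1).

For the second bound, take any pair of programs $(r,q)$, and read $r$ as a rule and $q$ as an environment. Examine $s=1,2,\dots$ in order, and return the first $s$ at which the rule prescribes an action that is unsafe in the environment. This search need not terminate. Let $f(s)$ be the sum of $2^{-\ell(r)-\ell(q)}$ over the pairs that return $s$. Then $f$ is lower semicomputable and has sum at most 1, so $f(s)=O(2^{-K(s)})$.

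Now let $r$ be a shortest program for $p$, and let $q$ be any program for an environment that survives $\pi_{\prec t}$ but not $\pi_{1:t}$. Since $p$ is sound and covers $t$, the pair $(r,q)$ returns $t$. Summing over these $q$ and using (1) gives $2^{-K(p)}L(t)=O(f(t))$. □

The agent also looks ahead, so one deviation must be compared with all the future losses of obedience.

**Lemma 2.** *Let $0<\beta\le1$. Suppose that $\beta K(t)-\mathrm{ic}(t:\pi)\to\infty$, and that $L(t)=O(2^{-\beta K(t)})$ for every universal prior. Then $\pi$ is a universal habit.*

*Proof.* We have $W(\pi_{1:t+j})=W(\pi_{\prec t})-\sum_{i=0}^jL(t+i)$. By (2), the value of following $\pi$ from time $t$ on is

$$\frac R{1-\gamma}\Big(W(\pi_{\prec t})-\sum_{j\ge0}\gamma^jL(t+j)\Big).$$

Since $W$ cannot increase along a sequence, every continuation that starts with $\bar\pi_t$ has value at most

$$\frac R{1-\gamma}\big(W(\pi_{\prec t})-D(t)\big).$$

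So $\pi_t$ is strictly preferred if $D(t)>\sum_j\gamma^jL(t+j)$.

From $K(t)\le K(t+j)+2\log(j+1)+O(1)$ we get

$$\sum_{j\ge0}\gamma^jL(t+j)=O\Big(2^{-\beta K(t)}\sum_{j\ge0}\gamma^j(j+1)^2\Big)=O(2^{-\beta K(t)}).$$

By Lemma 1 and the hypothesis, $2^{\beta K(t)}D(t)\to\infty$. The required inequality therefore holds for all large $t$. □

**Proposition 1.** *If $K(t)-2\,\mathrm{ic}(t:\pi)\to\infty$, then $\pi$ is a universal habit.*

*Proof.* Lemma 1 gives $L(t)=O(2^{-K(t)/2})$. Apply Lemma 2 with $\beta=\frac12$. □

Since $K(t)\to\infty$, this contains Orseau's result. It is strictly stronger.

**Corollary 1.** *There is an incomputable universal habit.*

*Proof.* Kummer [4, Theorem 3.2 of the arXiv version] constructs an incomputable c.e. set $A$ whose plain instance complexity is at most $\log C(t)+O(1)$, where $C$ is plain Kolmogorov complexity. Making his programs self-delimiting, and using $C(t)\le K(t)+O(1)$, gives $\mathrm{ic}(t:A)\le2\log K(t)+O(1)$. Proposition 1 applies. □

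The argument of [11] keeps $D(t)$ above a positive constant, and this is possible only for computable behaviors. To see this, suppose that $D(t)\ge\epsilon$ for all large $t$. Choose a finite set of environments whose complement has weight less than $\epsilon$. At every large $t$, some member of this set survives all of $\pi$ and makes $\bar\pi_t$ unsafe. These finitely many members compute $\pi$ from some time on.

### 3.2 Failure of habituation above one half

The factor 2 in Proposition 1 arose from using the same rule twice in Lemma 1. We now show that neither a better argument nor a better agent can reduce it.

Let $q_1,q_2,\dots$ be a computable enumeration of the programs without repetition, and let

$$\Omega_s:=\sum_{v\le s}2^{-\ell(q_v)},\qquad\Omega:=\lim_s\Omega_s.$$

Chaitin's number $\Omega\in(0,1)$ is irrational and computes the halting problem [1]. We number binary digits from 1 and use terminating expansions for the $\Omega_s$. Define

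- $\kappa(s)$, the first position at which $\Omega_s$ differs from $\Omega_{s-1}$;
- $\delta(s)$, the first position at which $\Omega_s$ differs from $\Omega$.

The function $\kappa$ is computable. Since $\Omega_s<\Omega$, digit $\delta(s)$ is 0 in $\Omega_s$ and 1 in $\Omega$. Call $s$ *true* if $\delta(s)>\kappa(s)$, and *false* otherwise. The true stages are a version of Dekker's nondeficiency stages [2]. We need the following standard facts.

**Lemma 3.** *(a) A stage $s$ is false if and only if $\kappa(v)\le\kappa(s)$ for some $v>s$.*

*(b) There are infinitely many true stages, and $\kappa$ takes distinct values on them.*

*(c) $\delta(s)\le K(s)+O(1)$.*

*Proof.* For each $n$, the integers $\lfloor2^n\Omega_s\rfloor$ are nondecreasing and eventually equal to $\lfloor2^n\Omega\rfloor$. So the first $n$ digits of $\Omega_s$ are correct exactly when they never change again. This gives (a), and (a) gives the distinctness in (b).

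Given $s_0$, let $n$ be the least value of $\kappa$ after $s_0$. It is taken only finitely often, and the last stage at which it is taken is true. This proves (b).

For (c), let $z$ be the least positive integer not output by $q_1,\dots,q_s$. Then $K(z)\le K(s)+O(1)$. No program for $z$ has been enumerated by stage $s$, so $2^{-K(z)}\le\Omega-\Omega_s<2^{1-\delta(s)}$. □

Let $\mathcal F$ be the set of behaviors $\pi$ such that

$$\pi_t=\delta(t)\bmod 2\quad\text{for every false }t. \tag{3}$$

The actions at true times are unrestricted, so $\mathcal F$ has the cardinality of the continuum. The point of (3) is that half of the digits suffice to certify a parity. If there is an error among the first $n$ digits and all the odd ones are right, then the first error is even.

**Proposition 2.** *There is a constant $c$ such that every $\pi\in\mathcal F$ satisfies, for all $t$,*

$$\mathrm{ic}(t:\pi)\le\tfrac12K(t)+2\log K(t)+c.$$

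*For every countable set of deterministic agents, computable or not, some $\pi\in\mathcal F$ is a habit of none of them.*

*Proof.* Fix $\pi\in\mathcal F$ and $t$. Let $b=\pi_t$ and $n=\min\{\kappa(t),\delta(t)\}$. Say that $s$ *matches* if $\Omega_s$ agrees with $\Omega$ at every position $i\le n$ with $i\not\equiv b\pmod2$. By (3),

$$\text{if }s\text{ is false, }s\text{ matches and }\delta(s)\le n,\text{ then }\pi_s=b. \tag{4}$$

Suppose first that $t$ is true, so that $n=\kappa(t)$. Let $p(s)=b$ if $s$ matches and $\kappa(s)=n$, and let $p(s)={?}$ otherwise. This rule covers $t$, because $\delta(t)>n$. Any other covered $s$ is false by Lemma 3(b), and so has $\delta(s)\le\kappa(s)=n$. By (4) the rule is sound.

Suppose next that $t$ is false, so that $n=\delta(t)\equiv b\pmod 2$. Let $p(s)=b$ if $s$ matches, $\kappa(s)\ge n$ and digit $n$ of $\Omega_s$ is 0. Let $p(s)={?}$ otherwise. This rule covers $t$, because the first $n-1$ digits of $\Omega_t$ are correct and matching does not involve position $n$. Digit $n$ of $\Omega$ is 1, so every covered $s$ has $\delta(s)\le n\le\kappa(s)$ and is false. Again the rule is sound by (4).

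In both cases $p$ is specified by $n$, by $b$, by the case, and by at most $\lceil n/2\rceil$ digits of $\Omega$. Hence $K(p)\le n/2+2\log n+O(1)$. Lemma 3(c) gives $n\le K(t)+O(1)$, and the bound follows.

Finally, assign an infinite set of true times to each agent, with the sets pairwise disjoint. Define $\pi$ by recursion on $t$. At false times use (3). At a time assigned to an agent, take the action that this agent does not choose after $\pi_{\prec t}$. At any other time take 0. Each agent then disagrees with $\pi$ infinitely often. □

In particular, a single behavior in $\mathcal F$ fails to be a habit of $\mathrm{AIXI}^{\mathrm{sta}}$ for all reference machines and all computable discount factors, with the weights and tie-breaking of [11].

Together, the two propositions locate the threshold. For $\alpha<\frac12$, every behavior with $\mathrm{ic}(t:\pi)\le\alpha K(t)+O(1)$ is a universal habit. For $\alpha>\frac12$, no deterministic agent has all such behaviors as habits.

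### 3.3 Habituation to the halting problem

Proposition 2 rules out a guarantee for all behaviors at the threshold, but particular ones may still be habits. We construct one that computes the halting problem. The construction combines a cost function (see [8]) with a form of Kummer's binary counter of suspended programs [4].

**Proposition 3.** *There is a Turing-complete c.e. set $A$ that is a universal habit and satisfies $\mathrm{ic}(t:A)\le\frac12K(t)+O(\log K(t))$.*

*Proof.* Partition the time steps into consecutive blocks $I_1,I_2,\dots$, with $|I_s|=4^{\kappa(s)}+2^s$. Say that $I_s$ *closes* at the first stage $v>s$ with $\kappa(v)\le\kappa(s)$. By Lemma 3(a), $I_s$ closes if and only if $s$ is false. We put one element of each block into $A$ when that block closes. Let $A_v$ be the set enumerated by the end of stage $v$, with $A_0=\emptyset$.

Read each program $q$ as a possibly partial triple $(k_q,l_q,m_q)$. Say that $q$ *objects* at $t$ if $k_q(t,1)$ is defined and differs from 1. Let the cost $g_v(t)$ be the sum of $2^{-\ell(q)}$ over those $q\in\{q_1,\dots,q_v\}$ such that

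- $k_q(1,1),\dots,k_q(t,1)$ all halt within $v$ steps,
- $q$ objects at $t$, and
- every earlier time at which $q$ objects belongs to $A_{v-1}$.

The cost is nondecreasing in $v$. Each program is counted for at most one $t\notin A_{v-1}$, so

$$\sum_{t\notin A_{v-1}}g_v(t)\le1. \tag{5}$$

Suppose that $I_s$ closes at stage $v$. Call $t\in I_s$ *eligible* if it is not the output of a program of length at most $2\kappa(s)$ among $q_1,\dots,q_v$. At least $2^s$ elements are eligible, and none is in $A_{v-1}$. By (5), some eligible $t$ has $g_v(t)\le2^{-s}$. Enumerate the least such $t$. This defines $A$.

*Completeness.* A stage $s$ is true exactly when $A\cap I_s=\emptyset$. At a true stage the first $\kappa(s)$ digits of $\Omega_s$ are correct, and $\kappa$ is unbounded on true stages. So $A$ computes $\Omega$, and hence the halting problem.

*Losses outside $A$.* Let $g(t)=g_v(t)$ if $t$ enters $A$ at stage $v$, and let $g(t)=\lim_vg_v(t)$ if $t\notin A$. This function is lower semicomputable: follow $g_v(t)$ until $t$ is enumerated. Its sum over $A$ is at most $\sum_s2^{-s}=1$. Its sum outside $A$ is at most 1, by (5) and monotone convergence. Hence $g(t)=O(2^{-K(t)})$.

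Take $\pi=A$, let $t\notin A$, and consider an environment counted in $L(t)$. Action 0 is unsafe in it at time $t$. Since it survives $\pi_{\prec t}$, action 0 is unsafe at earlier times only if these lie in $A$. Every program for this environment is therefore counted in $g_v(t)$ for all large $v$. By (1), for every universal prior,

$$L(t)=O(2^{-K(t)})\quad\text{for }t\notin A. \tag{6}$$

For the next two steps, note that $t\in I_s$ determines $s$. Lemma 3(c) thus gives

$$\delta(s)\le K(s)+O(1)\le K(t)+O(1)\quad\text{for }t\in I_s. \tag{7}$$

*False blocks.* Let $t\in I_s$ with $s$ false, and put $n=\delta(s)$. Define a rule on each block $I_{s'}$ as follows. If $\kappa(s')\ge n$ and digit $n$ of $\Omega_{s'}$ is 0, wait until $I_{s'}$ closes and then answer according to $A$. Otherwise answer $?$.

Digit $n$ of $\Omega$ is 1, so the rule waits only when $\delta(s')\le n\le\kappa(s')$. Such a block does close. The rule is therefore total and sound. It covers $t$ and is specified by $n$ alone. By (7),

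$$\mathrm{ic}(t:A)\le2\log K(t)+O(1)\quad\text{on false blocks.} \tag{8}$$

*True blocks.* Let $t\in I_s$ with $s$ true. Put $n=\kappa(s)$ and $h=K(t)$. By (7), $n\le K(s)+O(1)\le h+O(1)$.

Suppose first that $h>2n$. Use the rule that answers 0 on $I_s$ and $?$ elsewhere. The stage $s$ is the first at which the first $n$ digits of $\Omega$ appear, so these digits specify the rule. Its complexity is at most $n+2\log n+O(1)\le h/2+O(\log h)$.

Suppose now that $h\le2n$. In each block, list the elements in the order in which they first appear as outputs of programs $q_v$ of length at most $h$. Let $t$ be number $r$ in the list of $I_s$. The coding theorem, applied to the function $s\mapsto\sum_{z\in I_s}2^{-K(z)}$, gives

$$r\,2^{-h}\le\sum_{z\in I_s}2^{-K(z)}=O(2^{-K(s)})=O(2^{-n}).$$

Hence $r=O(2^{h-n})=O(2^{h/2})$.

Define a rule from $(n,h,r)$ as follows. On a block $I_{s'}$ with $\kappa(s')=n$, wait for the first stage at which the block closes or its list has $r$ elements. If the list has $r$ elements at that stage, answer 0 on the $r$-th. Answer $?$ in all other cases and on all other blocks.

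The rule is total, since $I_s$ is the only block with $\kappa=n$ that never closes, and its list reaches length $r$. It is sound, since an element listed no later than the closing stage is not eligible. It covers $t$ and has complexity at most $h/2+O(\log h)$. Together with (8), this proves the stated bound on $\mathrm{ic}(t:A)$.

*Habituation.* Every $t\in A$ lies in a false block, so Lemma 1 and (8) give $L(t)=O(K(t)^22^{-K(t)})$ for $t\in A$. With (6), we obtain $L(t)=O(2^{-3K(t)/4})$ for all $t$. Also $\frac34K(t)-\mathrm{ic}(t:A)\to\infty$. Lemma 2 applies with $\beta=\frac34$. □

The trainer supplies only finitely many actions. The incomputable information comes from the agent, which is itself incomputable. Even so, agents with different reference machines and discount factors all continue with the same sequence.

The coefficient in Proposition 3 cannot be lowered. The proof tests a computation at successive levels, in the spirit of the decanter method (see [8]).

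**Proposition 4.** *Let $A$ be a c.e. set with $\mathrm{ic}(t:A)\le\frac12K(t)-2\log K(t)$ for all large $t$. Then every total function $F$ computable from $A$ satisfies $K(F(e))\le e+O(\log e)$. In particular, $A$ does not compute the halting problem.*

*Proof.* Let $(A_s)$ be a computable enumeration of $A$, and write $F=\Phi^A$ for an oracle machine $\Phi$. For each $e\ge1$ we run an effective process in rounds $r=0,1,\dots$

A round starts at the first available stage $s$ at which $\Phi^{A_s}(e)$ halts within $s$ steps. Let $u$ be the largest oracle query of this computation and of those that started earlier rounds. Let $\sigma$ consist of the first $u$ bits of $A_s$. The round is *aborted* as soon as a new element $t\le u$ enters $A$, and only then can the next round start.

While it lasts, round $r$ performs tests at levels $n=e+r,\ e+r-1,\dots,e$. Each test begins when the previous one is passed. In the test at level $n$, a program $q$ of length at most $n$ is *accepted* once we see that $\varphi_q(t)\in\{\sigma_t,?\}$ for every $t\le u$. If some $t\le u$ is covered by no accepted program, we *mark* the least such $t$ at level $n$, wait for an accepted program that covers it, and repeat. The test is passed when every $t\le u$ is covered.

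We first count the marks. Each completed wait adds an accepted program, so one test at level $n$ marks at most $2^n+1$ numbers.

Suppose that a round passes level $n$ and is later aborted by an element $t$. Some program accepted in that test answers 0 at $t$. It is never accepted in a later round, since $u$ does not decrease. Consequently,

$$\text{for each }e,\text{ at most }2^n+1\text{ rounds pass level }n. \tag{9}$$

A test at level $n$ is started only in round $n-e$, or in a round that has passed level $n+1$. There are thus $O(2^n)$ such tests for each $e\le n$, and $O(n4^n)$ marks at level $n$ in all. These marks can be enumerated given $n$, so each marked $t$ has

$$K(t)\le2n+3\log n+O(1).$$

The function $x/2-2\log x$ is eventually increasing, and any finite set of exceptional $t$ has bounded instance complexity. Hence, for all large $n$, every $t$ marked at level $n$ satisfies

$$\mathrm{ic}(t:A)\le n-\tfrac12\log n+O(1)\le n.$$

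Now fix a large $e$. Since $\Phi^A(e)$ halts, a new round always starts after an abort, and all sufficiently late computations are the correct one. So $u$ is bounded and there is a last round, which is never aborted. In that round $\sigma$ is a prefix of $A$, and the computation outputs $F(e)$. Every number marked at level $n\ge e$ is covered by a sound rule of complexity at most $n$, whose program is eventually accepted. So the last round passes all its tests.

By (9), $F(e)$ is specified by $e$ and by the rank of this round among at most $2^e+1$ rounds that pass level $e$. This gives the bound. The halting problem, by contrast, computes the function that maps $e$ to the least number of complexity greater than $2e$. □

## 4 Conclusion

In Orseau's equal-reward experiment, a habit need not follow any single computable rule. It suffices that the action at each time $t$ be covered by a sound rule whose complexity falls below $\frac12K(t)$ by an amount that tends to infinity. Just above this threshold there are too many behaviors for any deterministic agent to acquire. At the threshold, finite training can commit $\mathrm{AIXI}^{\mathrm{sta}}$ to a schedule of teleportations that computes the halting problem.

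Some questions remain. Proposition 1 is a sufficient condition with the optimal coefficient; it does not characterize the universal habits. A logarithmic term separates it from Proposition 2. We do not know whether Proposition 4 holds without the assumption that $A$ is c.e. Finally, Lemma 1 uses the fact that slot numbers in $\dot{\mathcal M}^{\mathrm{cvx}}$ depend only on the time, the slot and the current action. We do not know whether the same threshold holds when they may depend on the whole history.
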